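\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\df}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\LARGE \textbf{A Short Proof of Positive Unit-Lag Covariance for Random Walk Metropolis--Hastings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consecutive states of a stationary random-walk Metropolis--Hastings chain are positively correlated. This is the main theorem of Zhang and Spall for symmetric proposals and symmetric unimodal targets, and Fill and Janson have proved it for general target and step densities. Both arguments express the mean squared difference of consecutive states as an integral and then estimate that integral. We consider the sum of the two states instead. Half of all symmetric proposals point away from the mean, and such a proposal, accepted or not, leaves the centered sum at least twice as large in absolute value as the centered current state. Taking second moments proves the theorem, with no assumption on the shape of the target. A weighted form of the argument covers asymmetric steps, every dimension, and every acceptance rule that preserves the target.
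\end{abstract}

\section{Introduction}
Markov chain Monte Carlo methods estimate expectations by averaging along a Markov chain whose stationary law is the distribution of interest \cite{Tierney}. The Metropolis--Hastings (MH) algorithm \cite{Metropolis,Hastings} is the standard way to build such a chain, and the accuracy of the resulting averages depends on the correlation between its states.

For random-walk proposals, much effort has gone into reducing this correlation, by tuning either the scale of the step \cite{RGG} or its shape \cite{Yang}. A basic question is whether it can be reduced to zero or below. When the proposal defines a positive operator, so does the Metropolis chain \cite{Rudolf}, which rules out negative correlation. Many symmetric proposals, including uniform ones, do not have this property.

Zhang and Spall \cite[Theorem~3.5]{ZS} state that the unit-lag covariance is strictly positive whenever the step density $\phi$ is symmetric and the target density $\pi$ is symmetric and unimodal. They write the covariance in terms of the overlap
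\begin{align}\label{overlap}
\int\min\{\pi(x),\pi(x+z)\}\,\df x,
\end{align}
evaluate the overlap using the shape of $\pi$, integrate by parts, and apply the bound $|z|\phi(z)<1/2$. That bound is proved for unimodal $\phi$ \cite[Lemma~3.3]{ZS}, and it fails, for example, when $\phi$ is uniform on $[-2,-1]\cup[1,2]$. The printed argument therefore does not cover every proposal allowed by the statement.

Fill and Janson \cite{FJ} prove the full statement and considerably more. For symmetric unimodal targets and symmetric steps, they evaluate \eqref{overlap} and apply Gauss's inequality to show that the correlation exceeds $1/9$ \cite[Section~4]{FJ}. They also prove positivity for arbitrary target and step densities on $\mathbb{R}^d$ \cite[Corollaries~2.5 and~3.2]{FJ}. For this they reduce the problem to a weighted form of \eqref{overlap}, which they bound by a separate moment inequality \cite[Theorem~A.1]{FJ}.

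The contribution of this note is a simpler proof. The earlier proofs bound the \emph{difference} of consecutive states from above, and so they must control how often a step of each size is accepted. We bound the \emph{sum} from below, on an event where acceptance is irrelevant. No integral formula for the covariance is needed, and hence no estimate of \eqref{overlap}. The squared sum is a classical tool for bounding the smallest eigenvalue of a Markov chain \cite[Proposition~2]{DS}, and it gives a quick proof that a reversible chain which stays put with probability at least $1/2$ has no negative eigenvalues; see also \cite{Greenhill}. Our observation is that a proposal directed away from the mean serves as well as staying put.

Some restriction on the proposal is necessary, as noted in \cite{ZS} and \cite[Example~1.3]{FJ}. For a variant of the example in \cite{ZS}, take the target $\mathcal{N}(0,1)$ and propose from $\mathcal{N}(-cx,1-c^2)$ at state $x$, where $0<c<1$. Every proposal is accepted, and the unit-lag covariance is $-c$.

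Section~II fixes the setting. Section~III proves the theorem of Zhang and Spall. Section~IV, which is not needed for that proof, treats asymmetric steps and higher dimensions. Section~V gives closing remarks.

\section{Preliminaries}
We recall the algorithm and list the three properties of it that the proof uses.

\subsection{Metropolis--Hastings algorithm}
Let $\pi$ and $\phi$ be probability densities on $\mathbb{R}$. From the state $X_t$, the random-walk MH algorithm draws a step $Z\sim\phi$ independently of $X_t$. It sets $X_{t+1}=X_t+Z$ with probability $\alpha(X_t,X_t+Z)$ and $X_{t+1}=X_t$ otherwise, where
\[
\alpha(x,y)=\min\left\{1,\frac{\pi(y)\phi(x-y)}{\pi(x)\phi(y-x)}\right\},
\]
and $\alpha(x,y)=1$ if the denominator vanishes. The proposal is \emph{symmetric} if $\phi(-z)=\phi(z)$ for all $z$.

\subsection{Notation}
As in \cite{ZS}, the target has mean $\mu$ and variance $\sigma_\pi^2\in(0,\infty)$. We denote the centered states by
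\[
U:=X_t-\mu,\qquad V:=X_{t+1}-\mu,
\]
and the indicator and complement of an event $A$ by $\ind_A$ and $A^c$.

\subsection{Problem Setup}
The chain is assumed to be stationary, so that $X_t\sim\pi$. Recall why $X_{t+1}\sim\pi$ too: a rejection leaves the state unchanged, and accepted moves from $x$ to $y$ have joint density $\min\{\pi(x)\phi(y-x),\pi(y)\phi(x-y)\}$, which is symmetric in $x$ and $y$. Thus:
\begin{enumerate}
\item[(a)] $U$ and $V$ have the same distribution, with mean zero, finite variance, and no atoms;
\item[(b)] $Z$ is independent of $U$;
\item[(c)] $V$ equals either $U$ or $U+Z$.
\end{enumerate}
The goal is to show that $\Cov(X_t,X_{t+1})=\E[UV]$ is strictly positive.

\section{Main results}
Let $A:=\{UZ>0\}$ be the event that the proposed step points away from the mean.

\begin{lemma}\label{outward}
We have $(U+V)^2\ge 4U^2\ind_A$, with strict inequality almost surely on $A^c$.
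\end{lemma}
\begin{proof}
By (c), $U+V$ is either $2U$ or $2U+Z$. On $A$, both have absolute value at least $2|U|$. On $A^c$, it suffices that both are almost surely nonzero, which holds because $U$ has no atoms and is independent of $Z$.
\end{proof}

The main theorem follows by taking expectations.

\begin{theorem}\label{main}
Let the target density have finite variance, and let the step density be symmetric. Then the stationary random-walk MH chain satisfies $\Cov(X_t,X_{t+1})>0$.
\end{theorem}
\begin{proof}
Since $Z$ has a symmetric density and is independent of $U$, and $U\ne0$ almost surely, we have $\Prob(A\mid U)=1/2$. In particular $\Prob(A^c)>0$, so Lemma~\ref{outward} gives
\begin{align*}
2\sigma_\pi^2+2\,\Cov(X_t,X_{t+1})&=\E[(U+V)^2]\\
&>4\,\E[U^2\ind_A]=2\sigma_\pi^2.\qedhere
\end{align*}
\end{proof}

Theorem~\ref{main} contains \cite[Theorem~3.5]{ZS} as the case of a symmetric unimodal target. It applies to every symmetric step density, including the bimodal designs of \cite{Yang} and \cite[Section~IV]{ZS}.

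\begin{remark}
The proof also explains the extremal example of \cite[Remark~2.4]{FJ}, in which the target is uniform on $\{-1,1\}$ and the step is uniform on $\{-2,2\}$. Outward proposals are rejected, giving $U+V=2U$, and inward proposals are accepted, giving $U+V=0$. Hence $(U+V)^2=4U^2\ind_A$, and the covariance is zero. Strict positivity can therefore fail for targets with atoms.
\end{remark}

\section{General Random-Walk Proposals}
If the step is not symmetric, the probability of an outward proposal may differ on the two sides of the mean. To compensate, we give the two half-lines reciprocal weights.

\begin{theorem}\label{general}
Any real random variables $U,V,Z$ with properties (a)--(c) satisfy $\E[UV]>0$.
\end{theorem}
\begin{proof}
Let $p:=\Prob(Z>0)$. If $p=0$ then $V\le U$ almost surely, and if $p=1$ then $V\ge U$ almost surely. In both cases equality of the means forces $V=U$, so $\E[UV]=\E[U^2]>0$.

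Now let $0<p<1$, put $\lambda:=p/(1-p)$, and define
\[
f(u):=\begin{cases}\lambda u^2,&u>0,\\ u^2/\lambda,&u\le0.\end{cases}
\]
In place of $(U+V)^2$ we use
\[
S:=f(U)+f(V)+2UV.
\]

If $UV\ge0$, then $S\ge f(U)$. If $UV<0$, then $V=U+Z$, and $S$ is a perfect square:
\[
S=\begin{cases}
\big((1+\lambda)U+Z\big)^2/\lambda,&U>0>V,\\[2pt]
\big((1+\lambda)U+\lambda Z\big)^2/\lambda,&U<0<V.
\end{cases}
\]
Since $U$ has no atoms and is independent of $Z$, it follows that $S>0$ almost surely.

Let $B:=\{U>0,\,Z>0\}\cup\{U<0,\,Z\le0\}$. On $B$, the variable $V$ has the sign of $U$ and $|V|\ge|U|$, so $S\ge2\big(f(U)+U^2\big)$. Moreover, $\Prob(B\mid U)$ equals $p$ when $U>0$ and $1-p$ when $U<0$. Because $p(\lambda+1)=\lambda$ and $(1-p)(\lambda^{-1}+1)=\lambda^{-1}$, we obtain
\[
\big(f(U)+U^2\big)\,\Prob(B\mid U)=f(U).
\]
As $\Prob(B^c)>0$ and $\E[f(V)]=\E[f(U)]<\infty$, we conclude that
\begin{align*}
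2\,\E[f(U)]+2\,\E[UV]&=\E[S]\\
&>2\,\E\big[\big(f(U)+U^2\big)\ind_B\big]\\
&=2\,\E[f(U)].\qedhere
\end{align*}
\end{proof}

Properties (a)--(c) also hold for one-dimensional projections of a chain in $\mathbb{R}^d$, which gives the following.

\begin{corollary}\label{vector}
Let $\boldsymbol X_t$ and $\boldsymbol X_{t+1}$ have the same density on $\mathbb{R}^d$, with finite second moments. Suppose that $\boldsymbol X_{t+1}\in\{\boldsymbol X_t,\boldsymbol X_t+\boldsymbol Z\}$, where $\boldsymbol Z$ is independent of $\boldsymbol X_t$. Then, for every nonzero $\boldsymbol c\in\mathbb{R}^d$,
\[
\Cov(\boldsymbol c^\top\boldsymbol X_t,\boldsymbol c^\top\boldsymbol X_{t+1})>0.
\]
\end{corollary}
\begin{proof}
Let $\boldsymbol\mu$ be the common mean, and apply Theorem~\ref{general} to $U=\boldsymbol c^\top(\boldsymbol X_t-\boldsymbol\mu)$, $V=\boldsymbol c^\top(\boldsymbol X_{t+1}-\boldsymbol\mu)$, and $Z=\boldsymbol c^\top\boldsymbol Z$. Here $U$ has no atoms because hyperplanes have Lebesgue measure zero.
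\end{proof}

For MH chains with a step density, this is the result of Fill and Janson \cite[Corollary~3.2]{FJ}, who note that it extends to other reversible acceptance rules \cite[Remark~1.1]{FJ}. Corollary~\ref{vector} requires neither a step density nor reversibility. For an MH chain the unit-lag covariance matrix is symmetric, so the corollary also gives the positive definiteness asserted in \cite[Theorem~4.3]{ZS}, in every dimension.

\begin{remark}
The overlap estimate used for general targets in \cite{FJ} now appears as a consequence. Fix $z>0$ and $0<p<1$, and consider the scalar MH chain whose step is $z$ with probability $p$ and $-z$ otherwise. It moves with probability $2I$, where
\[
I:=\int\min\{p\,\pi(x),(1-p)\,\pi(x+z)\}\,\df x.
\]
Thus $\E[UV]=\sigma_\pi^2-\tfrac12\E[(V-U)^2]=\sigma_\pi^2-z^2I$, and Theorem~\ref{general} yields $z^2I<\sigma_\pi^2$. This is the scalar second-moment case of the bound invoked in the proof of \cite[Theorem~2.1]{FJ}.
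\end{remark}

\section{Concluding Remarks and Future Work}
The theorem of Zhang and Spall follows from stationarity and one pointwise inequality for the sum of consecutive states. The shape of the target plays no part, and the acceptance probability matters only in that it preserves the target. We have not reproved the sharper constant $1/9$ or the higher-moment bounds of \cite{FJ}. It would be interesting to know whether they follow from similar pointwise inequalities, and whether the method says anything about odd lags greater than one.

\end{document}
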